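\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\sloppy
\title{\LARGE \bf Making Systems of Vector Relative Degree at Most Two\\ Negative Imaginary: A Proof Without Normal Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Shi, Petersen and Vladimirov: state feedback can make an affine nonlinear system of vector relative degree at most two negative imaginary (NI), and even output strictly negative imaginary (OSNI). The result is global when the relative degree is uniform. The proof consists of the chain rule and one inner product. It constructs no normal form, so the original involutivity, completeness and commutativity assumptions can be deleted. Stabilization follows when the internal dynamics are input-to-state stable. The original extension to plants with NI uncertainty is shown to be false as stated. A corrected version is proved by adding steady-state and detectability assumptions and, in the global case, radial unboundedness of the storage function of the uncertainty.
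\end{abstract}

\begin{keywords}
nonlinear negative imaginary systems, relative degree, state feedback stabilization, robust control.
\end{keywords}

\section{INTRODUCTION}
Negative imaginary (NI) systems \cite{lanzon2008,petersen2010} are modelled on structures in which a force is applied and the displacement is measured at the same point. The power delivered to such a structure is $u^T\dot y$, where $u$ is the input and $y$ is the output. Accordingly, a nonlinear system is called NI if it has a nonnegative storage function that grows no faster than $u^T\dot y$ \cite{ghallab2018,shi2023consensus}; see also \cite{angeli2006}. It is output strictly negative imaginary (OSNI) if it also dissipates a fixed positive multiple of $\|\dot y\|^2$.

Making a system passive by feedback is a classical route to stabilization for relative degree one \cite{kokotovic1989,byrnes1991passivity}. The NI property offers a similar route for relative degree two. The linear case is treated in \cite{shi2024linear}.

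For affine nonlinear systems, the main result of Shi, Petersen and Vladimirov \cite[Theorems 1 and 2]{source} is that an explicit feedback makes a system of vector relative degree at most two NI or OSNI. The local statement assumes that the input distribution is involutive. The global statement assumes a uniform relative degree (H1), completeness of certain vector fields (H2) and commutativity of the normalized input vector fields (H3). The proof first invokes the local and global normal form theorems of Byrnes and Isidori \cite{byrnes1991asymptotic} and then checks dissipativity in the new coordinates. The sequel \cite{sequel}, which obtains positive definite storage functions for a narrower class, also starts from a normal form. There is a later journal article \cite{journal}, whose text we have not consulted. Our comparisons and theorem numbers refer to the preprint \cite{source}.

This paper proves the main result without changing coordinates. The feedback imposes a mass--spring--damper equation on the output, and multiplying that equation by $\dot y$ finishes the proof. Neither the Frobenius theorem nor a global diffeomorphism is needed. The feedback, the storage function and the degree of output strictness are those of \cite{source}, while involutivity, H2 and H3 are no longer assumed.

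The contribution is the removal of the geometric step, and the ingredients that remain are known. The formula for the output derivatives is that of input-output linearization \cite[Ch.~5]{isidori1995}. The resulting energy balance is obtained in normal form coordinates in \cite[Lemma 3]{source}. The mechanical view of NI systems is developed in \cite{petersen2015,schaft2016}, and general potentials of the output are used in \cite{sequel,shi2026}. Our stability proofs use LaSalle's invariance argument and the usual cascade estimate for input-to-state stability \cite{sontag1989,khalil2002}, both of which are written out.

Section \ref{sec:pre} gives the definitions. Section \ref{sec:main} proves the main result, Theorem \ref{thm:NI}, and deduces stabilization for systems with input-to-state stable internal dynamics. Section \ref{sec:unc} treats NI uncertainty. There we need assumptions absent from \cite[Theorems 5 and 6]{source}, because those statements are false without further hypotheses. Section \ref{sec:ex} contains the counterexample and two other examples, and Section \ref{sec:con} concludes.

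Notation: $\|\cdot\|$ is the Euclidean norm and $\nabla U$ is the gradient of $U$, written as a column. For a vector function $\phi$, we write $L_f\phi=\frac{\partial\phi}{\partial x}f$ and $L_g\phi=\frac{\partial\phi}{\partial x}g$. The classes $\mathcal K$ and $\mathcal{KL}$ are as in \cite{khalil2002}. When solutions are not unique, stability statements refer to all solutions.

\section{PRELIMINARIES}\label{sec:pre}
We study the system
\begin{equation}\label{eq:sys}
\Sigma:\quad \dot x=f(x)+g(x)u,\qquad y=h(x),
\end{equation}
with $x\in\mathbb R^n$ and $u,y\in\mathbb R^p$. The maps $f,g,h$ are smooth, $f(0)=0$ and $h(0)=0$. Throughout, $\Omega\subseteq\mathbb R^n$ is an open set containing the origin.

\begin{definition}[NI and OSNI Systems]\cite{ghallab2018,shi2023consensus}
A system is NI on $\Omega$ if, for some positive semidefinite $C^1$ function $V$ of its state and some $\epsilon\geq0$,
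\begin{equation*}
\dot V\leq u^T\dot y-\epsilon\|\dot y\|^2
\end{equation*}
along all trajectories in $\Omega$. If $\epsilon>0$, it is OSNI with degree of output strictness $\epsilon$.
\end{definition}

\begin{definition}[Relative Degree at Most Two]\label{def:rd}\cite{isidori1995,source}
The system $\Sigma$ has vector relative degree at most two on $\Omega$ if its output, suitably ordered, splits into blocks $y_1=h_1(x)$ and $y_2=h_2(x)$ such that, everywhere in $\Omega$, $L_gh_2=0$ and
\begin{equation*}
A(x)=\begin{bmatrix}L_gh_1(x)\\ L_gL_fh_2(x)\end{bmatrix}
\end{equation*}
is nonsingular. Either block may be empty.
\end{definition}

A vector relative degree at $x=0$ with entries in $\{1,2\}$ gives such a set $\Omega$, by continuity of $\det A$. Hypothesis H1 of \cite{source} is the case $\Omega=\mathbb R^n$.

\section{NI STATE FEEDBACK AND STABILIZATION}\label{sec:main}
\begin{theorem}\label{thm:NI}
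Suppose $\Sigma$ has vector relative degree at most two on $\Omega$. Let $U:\mathbb R^p\to\mathbb R$ be any positive semidefinite $C^1$ function and let $\lambda\geq0$. Apply the feedback $u=k(x,v)$, where
\begin{equation}\label{eq:law}
k(x,v)=A^{-1}\!\left(v-\nabla U(h)-\begin{bmatrix}L_fh_1\\ L_f^2h_2+\lambda L_fh_2\end{bmatrix}\right).
\end{equation}
Then the system from $v$ to $y$ is NI on $\Omega$ with storage function
\begin{equation}\label{eq:V}
V(x)=U(h(x))+\tfrac12\|L_fh_2(x)\|^2 .
\end{equation}
If $\lambda>0$, it is OSNI on $\Omega$ with $\epsilon=\min\{1,\lambda\}$.
\end{theorem}
\begin{proof}
Since $L_gh_2=0$, the chain rule gives $\dot y_2=L_fh_2$ and
\begin{equation*}
\begin{bmatrix}\dot y_1\\ \ddot y_2\end{bmatrix}=\begin{bmatrix}L_fh_1\\ L_f^2h_2\end{bmatrix}+Au .
\end{equation*}
Thus $u=k(x,v)$ says exactly that
\begin{equation}\label{eq:newton}
v=\nabla U(y)+\begin{bmatrix}\dot y_1\\ \ddot y_2+\lambda\dot y_2\end{bmatrix}.
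\end{equation}
The function $V=U(y)+\frac12\|\dot y_2\|^2$ is $C^1$ in $x$ and positive semidefinite. Taking the inner product of (\ref{eq:newton}) with $\dot y$ gives
\begin{equation}\label{eq:balance}
v^T\dot y=\dot V+\|\dot y_1\|^2+\lambda\|\dot y_2\|^2 ,
\end{equation}
which proves both claims.
\end{proof}

\begin{remark}
For $U(y)=V_1(y_1)+V_2(y_2)$, formulas (\ref{eq:law}) and (\ref{eq:V}) are the feedback and the storage function of \cite{source}. Taking $\Omega$ to be a neighbourhood of the origin gives \cite[Theorem 1]{source} without involutivity. Taking $\Omega=\mathbb R^n$ gives \cite[Theorem 2]{source} without H2 and H3.
\end{remark}

The same assumptions can be deleted from \cite[Corollaries 1 and 2]{source}.

\begin{corollary}
Suppose that, for a nonsingular constant matrix $T$, the system with output $\tilde y=Ty$ has vector relative degree at most two on $\Omega$. Then state feedback can make $\Sigma$ OSNI, and hence NI, on $\Omega$.
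\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:NI} to $\tilde y$ with $\lambda=1$, and write the new input as $T^{-T}v$. Then (\ref{eq:balance}) gives
$\dot V=v^T\dot y-\|T\dot y\|^2\leq v^T\dot y-\epsilon\|\dot y\|^2$,
where $\epsilon>0$ is the least eigenvalue of $T^TT$.
\end{proof}

This completes the proof of the main result. We now turn to stabilization. Put
\begin{equation*}
\xi=(h(x),L_fh_2(x))=(y,\dot y_2).
\end{equation*}
The function $V$ depends only on $\xi$, so an assumption on the rest of the state is required. We use the one made in \cite{source}.

\begin{definition}[Strictly Minimum Phase]\label{def:smp}
A system as in Definition \ref{def:rd} is strictly minimum phase if, in coordinates $(z,\xi)$ centred at $x=0$, it has internal dynamics $\dot z=f^*(z,\xi)$ that are locally input-to-state stable. That is, there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ and $\delta>0$ such that, for $s\leq t$,
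\begin{equation}\label{eq:iss}
\|z(t)\|\leq\beta(\|z(s)\|,t-s)+\gamma\Big(\sup_{[s,t]}\|\xi\|\Big)
\end{equation}
whenever $\|z(s)\|$ and the supremum are less than $\delta$. It is globally strictly minimum phase if $\Omega=\mathbb R^n$, the map $x\mapsto(z,\xi)$ is a diffeomorphism of $\mathbb R^n$, and $\delta=\infty$.
\end{definition}

Here, as in \cite{source}, the coordinate $z$ is part of the hypothesis. Involutivity, or H1--H3, is a sufficient condition for such a coordinate to exist and plays no other role.

One lemma covers the nominal and the uncertain plant, both locally and globally. In it, $x_c$ is an additional state, which may be absent.

\begin{lemma}\label{lem:stab}
Let a strictly minimum phase system $\Sigma$ be part of a closed loop $\dot X=F(X)$, where $X=(x,x_c)$, $F$ is continuous and $F(0)=0$. Suppose that, in a neighbourhood $N$ of the origin, a positive definite $C^1$ function $W$ of $\eta=(\xi,x_c)$ satisfies
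\begin{equation}\label{eq:Wdot}
\dot W\leq-\epsilon\|\dot y\|^2,\qquad \epsilon>0.
\end{equation}
Then the origin is stable. Moreover:

(a) If every bounded solution $[0,\infty)\to N$ with $\dot y\equiv0$ has $y\equiv0$, then $x(t)\to0$ for all small initial states.

(b) If every such solution also has $x_c(t)\to0$, then $X(t)\to0$ for all small initial states.

If $\Sigma$ is globally strictly minimum phase, $N$ is the whole space and $W$ is radially unbounded, then (a) and (b) hold for all initial states.
\end{lemma}
\begin{proof}
\emph{Step 1.} Since $W$ is positive definite and nonincreasing, $\|\eta(t)\|$ stays below any given small $\rho>0$ if $\eta(0)$ is small enough. Then (\ref{eq:iss}) gives
\begin{equation*}
\|z(t)\|\leq R:=\beta(\|z(0)\|,0)+\gamma(\rho).
\end{equation*}
These bounds hold until the solution first leaves a given small closed ball about the origin in $N$. For small $\rho$ and $X(0)$, they keep it away from the boundary, so it never leaves. This proves stability and existence for all $t\geq0$. In the global case, radial unboundedness supplies a finite $\rho$, and hence a finite $R$, for every initial state.

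\emph{Step 2.} Let $c=\lim_{t\to\infty}W(\eta(t))$ and take any sequence $t_j\to\infty$. The functions $X(t_j+\cdot)$ and their derivatives are uniformly bounded. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on compact intervals. Passing to the limit in the integral equation shows that the limit is a bounded solution in $N$. Along it $W\equiv c$, so $\dot y\equiv0$ by (\ref{eq:Wdot}).

Under (a), the limit therefore has $\xi\equiv0$. As the sequence was arbitrary, $\xi(t)\to0$. Under (b), the limit has $\eta\to0$, so $c=0$ and the original solution has $\eta(t)\to0$ as well.

\emph{Step 3.} Applying (\ref{eq:iss}) on $[t,2t]$ gives
\begin{equation*}
\|z(2t)\|\leq\beta(R,t)+\gamma\Big(\sup_{[t,\infty)}\|\xi\|\Big)\to0 .
\end{equation*}
Hence $x(t)\to0$.
\end{proof}

\begin{theorem}\label{thm:stab}
Let $\Sigma$ be strictly minimum phase and let $\lambda>0$. Let $U$ be positive definite and $C^1$, with $\nabla U(y)\neq0$ for all small $y\neq0$. Then $u=k(x,0)$ makes the origin asymptotically stable. The result is global if $\Sigma$ is globally strictly minimum phase, $U$ is radially unbounded and $\nabla U(y)\neq0$ for all $y\neq0$.
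\end{theorem}
\begin{proof}
By (\ref{eq:balance}), $W=V$ satisfies (\ref{eq:Wdot}). If $\dot y\equiv0$, then (\ref{eq:newton}) gives $\nabla U(y)=0$, so $y=0$. Apply Lemma \ref{lem:stab} with $x_c$ absent.
\end{proof}

\begin{remark}
The choice $U=\frac12\|y\|^2$ meets all the conditions on $U$. For this choice Step 2 is unnecessary, since (\ref{eq:newton}) becomes $\dot y_1+y_1=0$ and $\ddot y_2+\lambda\dot y_2+y_2=0$. Applying Theorem \ref{thm:stab} to $y$ or to $Ty$ therefore stabilizes every system covered by \cite[Theorems 3 and 4]{source}. Those statements allow any positive definite potentials, but their proof selects potentials without nonzero critical points. Example \ref{ex:crit} shows that a selection is necessary.
\end{remark}

\section{STABILIZATION OF A SYSTEM WITH NONLINEAR NI UNCERTAINTY}\label{sec:unc}
As in \cite{source}, let the plant be connected to an uncertainty $H_c$:
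\begin{subequations}\label{eq:loop}
\begin{align}
\dot x&=f(x)+g(x)(u+w), & y&=h(x),\\
H_c:\ \dot x_c&=f_c(x_c,y), & w&=h_c(x_c).
\end{align}
\end{subequations}
Here $f_c$ is Lipschitz, $h_c$ is $C^1$, and both vanish at the origin. The system $H_c$ is NI with storage function $V_c$, so $\dot V_c\leq y^T\dot w$. In our notation, the control law and the Lyapunov function of \cite{source} are
\begin{align}
u&=k(x,w)-w,\qquad \lambda>0,\label{eq:roblaw}\\
W(\xi,x_c)&=U(y)+\tfrac12\|\dot y_2\|^2+V_c(x_c)-y^Th_c(x_c).\label{eq:W}
\end{align}
In general, this law requires a measurement of $w$.

Call $(a,b)$ a \emph{steady state} if $H_c$ has a bounded trajectory on $[0,\infty)$ with constant input $a$ and constant output $b$. In local statements, we fix any $d>0$ and count only trajectories with $\|a\|\leq d$ and $\|x_c(t)\|\leq d$ for all $t$. In global statements, all bounded trajectories count. Consider the following conditions.

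\textbf{A1}: There is a function $\kappa:\mathbb R^p\to\mathbb R^p$ such that $b=\kappa(a)$ for every steady state $(a,b)$.

\textbf{A2}: Every trajectory realizing the steady state $(0,0)$ tends to zero.

Condition A1 is supposed within the proof of \cite[Theorem 5]{source}, though not in its statement. The detectability condition A2, for some $d$, is necessary for asymptotic stability. Indeed, such a trajectory together with $x\equiv0$ solves (\ref{eq:loop}), (\ref{eq:roblaw}).

\begin{theorem}\label{thm:rob}
Let $\Sigma$ be strictly minimum phase, and let $U$ be a positive definite $C^1$ function for which $W$ is positive definite. Suppose that
\begin{equation}\label{eq:nosteady}
(a,\nabla U(a))\text{ is not a steady state for any }a\neq0 .
\end{equation}
Then the origin of (\ref{eq:loop}), (\ref{eq:roblaw}) is stable, and $x(t)\to0$ for small initial states. Under A2, the origin is asymptotically stable. The conclusions are global if the hypotheses are global and $W$ is radially unbounded.
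\end{theorem}
\begin{proof}
Equations (\ref{eq:newton}) and (\ref{eq:balance}) hold with $v=w$. With $\epsilon=\min\{1,\lambda\}$, it follows that
\begin{equation*}
\dot W\leq w^T\dot y-\epsilon\|\dot y\|^2+y^T\dot w-\tfrac{d}{dt}(y^Tw)=-\epsilon\|\dot y\|^2 .
\end{equation*}
On a bounded solution with $y\equiv a$, equation (\ref{eq:newton}) gives $w\equiv\nabla U(a)$. By (\ref{eq:nosteady}), $a=0$, and so $w\equiv0$. Under A2, $x_c(t)\to0$ on this solution. Apply Lemma \ref{lem:stab}.
\end{proof}

It is asserted in \cite{source} that (\ref{eq:nosteady}) can be arranged by enlarging the potentials. The next theorem gives a formula that does this.

\begin{theorem}\label{thm:stiff}
Let $\Sigma$ be strictly minimum phase and let A1 hold. Suppose $W$ is positive definite for some $U(y)=V_1(y_1)+V_2(y_2)$, with $V_1,V_2$ positive definite and $C^1$. Then there is a potential $\tilde U$ of the same form for which (\ref{eq:roblaw}) makes the origin stable and gives $x(t)\to0$ for small initial states. Under A2, the origin is asymptotically stable. The conclusions are global if the hypotheses are global, $\kappa$ is continuous and $V_c$ is radially unbounded.
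\end{theorem}
\begin{proof}
In the local case, too, we may take $\kappa$ continuous. By continuous dependence of solutions, the pairs $(a,x_c(0))$ that generate the counted trajectories form a compact set. So the steady states form a compact graph. A function with compact graph is continuous, and it extends continuously to $\mathbb R^p$ by Tietze's theorem.

The trajectory $x_c\equiv0$ shows that $\kappa(0)=0$. Define
\begin{align*}
\sigma(r)&=r+\max_{\|a\|\leq2r}\big(\|\kappa(a)\|+\|\nabla U(a)\|\big),\\
\tilde U(y)&=\int_0^{\|y_1\|}\sigma(r)\,dr+\int_0^{\|y_2\|}\sigma(r)\,dr .
\end{align*}
Since $\sigma$ is continuous, $\sigma(0)=0$ and $\sigma(r)\geq r$, the function $\tilde U$ is $C^1$ and positive definite. If $a\neq0$, one of its two blocks has $2\|a_i\|\geq\|a\|$. Hence
\begin{equation*}
\|\nabla\tilde U(a)\|\geq\sigma(\|a_i\|)>\|\kappa(a)\|,
\end{equation*}
so $\tilde U$ satisfies (\ref{eq:nosteady}).

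For every unit vector $e$, we have $\sigma(r)\geq r+\frac{d}{dr}\frac12V_i(2re)$. Integration gives $\tilde U(y)\geq\frac12\|y\|^2+\frac12U(2y)$. The function (\ref{eq:W}) formed with $\tilde U$ therefore satisfies
\begin{equation*}
2\tilde W\geq\|\xi\|^2+V_c+\big[U(2y)+V_c-(2y)^Th_c\big].
\end{equation*}
The bracket is a value of $W$, so it is nonnegative. Also, $V_c=W(0,\cdot)$ is positive definite. Thus $\tilde W$ is positive definite, and it is radially unbounded if $V_c$ is. Apply Theorem \ref{thm:rob}.
\end{proof}

\section{EXAMPLES}\label{sec:ex}
The first example satisfies the hypothesis of Theorem \ref{thm:NI} but not those of \cite[Theorems 1 and 2]{source}. The other two explain the extra conditions in the stability results.

\begin{example}
Let $y=(x_1,x_2)$ and
\begin{align*}
\dot x_1&=u_1, & \dot x_2&=x_3,\\
\dot x_3&=x_4+u_2, & \dot x_4&=-x_4+x_1u_2 .
\end{align*}
The relative degree is $\{1,2\}$ everywhere, with $A=I$. In the standard basis, the input vector fields are $e_1$ and $e_3+x_1e_4$. Their Lie bracket $e_4$ is nowhere in their span, so involutivity and H3 both fail. With $U=\frac12\|y\|^2$ and $\lambda=1$, the feedback (\ref{eq:law}) is
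\begin{equation*}
u_1=v_1-x_1,\qquad u_2=v_2-x_2-x_3-x_4 .
\end{equation*}
Then $V=\frac12(x_1^2+x_2^2+x_3^2)$ satisfies $\dot V=v^T\dot y-\|\dot y\|^2$ on all of $\mathbb R^4$.
\end{example}

\begin{example}\label{ex:crit}
Let $\dot x=u$ and $y=x$. The function $U(y)=y^6(2+\sin(1/y))$, with $U(0)=0$, is positive definite and $C^1$. At $y=1/(j\pi)$, its derivative is $y^4(12y-(-1)^j)$, whose sign alternates for large integers $j$. The closed loop $\dot x=-U'(x)$ thus has nonzero equilibria arbitrarily near the origin. Positive definiteness of $U$ alone does not give asymptotic stability.
\end{example}

\begin{example}
Consider the scalar plant and uncertainty
\begin{equation*}
\dot x=u+w,\quad y=x,\qquad \dot x_c=0,\quad w=x_c .
\end{equation*}
The plant satisfies H1--H3 and has no internal dynamics. The uncertainty is NI with $V_c=x_c^2$. For $U=y^2$, the function $W=x^2+x_c^2-xx_c$ is positive definite. All stated hypotheses of \cite[Theorems 5 and 6]{source} therefore hold.

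However, $x_c$ is constant, so no feedback makes the origin asymptotically stable. Under (\ref{eq:roblaw}) with $x_c(0)\neq0$, even the plant state fails to tend to zero, for every positive definite $C^1$ potential $U$. Indeed, $\dot x=x_c-U'(x)$, so $x\to0$ would force $\dot x\to x_c(0)\neq0$, which is impossible. Here A2 holds and A1 fails.
\end{example}

\section{CONCLUSION}\label{sec:con}
A vector relative degree of at most two is enough for state feedback to make an affine system NI or OSNI on the set where that relative degree holds. The proof is the energy balance of the output equation (\ref{eq:newton}) and needs no normal form. For strictly minimum phase systems, the same equation and one convergence lemma give stabilization. They also give stabilization under NI uncertainty when the combined storage function is positive definite and A1 and A2 hold. Our global version of this last result further assumes a continuous steady-state map and a radially unbounded storage function for the uncertainty.

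\begin{thebibliography}{99}

\bibitem{lanzon2008}
A.~Lanzon and I.~R. Petersen, ``Stability robustness of a feedback interconnection of systems with negative imaginary frequency response,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~4, pp. 1042--1046, 2008.

\bibitem{petersen2010}
I.~R. Petersen and A.~Lanzon, ``Feedback control of negative-imaginary systems,'' \emph{IEEE Control Systems Magazine}, vol.~30, no.~5, pp. 54--72, 2010.

\bibitem{ghallab2018}
A.~G. Ghallab, M.~A. Mabrok, and I.~R. Petersen, ``Extending negative imaginary systems theory to nonlinear systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018, pp. 2348--2353.

\bibitem{shi2023consensus}
K.~Shi, I.~R. Petersen, and I.~G. Vladimirov, ``Output feedback consensus for networked heterogeneous nonlinear negative-imaginary systems with free-body motion,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~9, 2023.

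\bibitem{angeli2006}
D.~Angeli, ``Systems with counterclockwise input-output dynamics,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~7, pp. 1130--1143, 2006.

\bibitem{kokotovic1989}
P.~V. Kokotovic and H.~J. Sussmann, ``A positive real condition for global stabilization of nonlinear systems,'' \emph{Systems \& Control Letters}, vol.~13, no.~2, pp. 125--133, 1989.

\bibitem{byrnes1991passivity}
C.~I. Byrnes, A.~Isidori, and J.~C. Willems, ``Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~36, no.~11, pp. 1228--1240, 1991.

\bibitem{shi2024linear}
K.~Shi, I.~R. Petersen, and I.~G. Vladimirov, ``Necessary and sufficient conditions for state feedback equivalence to negative imaginary systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~7, pp. 4657--4672, 2024.

\bibitem{source}
K.~Shi, I.~R. Petersen, and I.~G. Vladimirov, ``Making nonlinear systems negative imaginary via state feedback,'' arXiv:2203.13603, 2022.

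\bibitem{byrnes1991asymptotic}
C.~I. Byrnes and A.~Isidori, ``Asymptotic stabilization of minimum phase nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~36, no.~10, pp. 1122--1137, 1991.

\bibitem{sequel}
K.~Shi, I.~R. Petersen, and I.~G. Vladimirov, ``Negative imaginary state feedback equivalence for a class of nonlinear systems,'' arXiv:2206.03081, 2022.

\bibitem{journal}
K.~Shi, I.~R. Petersen, and I.~G. Vladimirov, ``Making nonlinear systems negative imaginary via state feedback,'' \emph{Automatica}, vol.~155, art. 111127, 2023.

\bibitem{isidori1995}
A.~Isidori, \emph{Nonlinear Control Systems}, 3rd~ed. Springer, 1995.

\bibitem{petersen2015}
I.~R. Petersen, ``Physical interpretations of negative imaginary systems theory,'' arXiv:1503.01189, 2015.

\bibitem{schaft2016}
A.~van~der Schaft, ``Interconnections of input-output Hamiltonian systems with dissipation,'' arXiv:1603.04019, 2016.

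\bibitem{shi2026}
K.~Shi and I.~R. Manchester, ``Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping,'' arXiv:2605.06097, 2026.

\bibitem{sontag1989}
E.~D. Sontag, ``Smooth stabilization implies coprime factorization,'' \emph{IEEE Trans. Autom. Control}, vol.~34, no.~4, pp. 435--443, 1989.

\bibitem{khalil2002}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
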